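\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{{\bf A}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Deterministic Byzantine Multi-Agent Optimization with Subgradient Oracles: The Cost of Signed Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\ January 2027
\end{center}

\centerline{\bf Abstract}

Su and Vaidya studied the minimization of the average of $k$ convex input functions by $n$ agents, up to $f$ of them Byzantine. Each agent holds one convex combination of the inputs, specified by a job assignment matrix $\bA$. When $\bA$ is known and corrects $f$ errors, their algorithm decodes the gradient. It requires the inputs to be differentiable.

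In this report, we determine the cost of removing that requirement when each agent has a black-box oracle returning the value and an arbitrary subgradient of its local cost. The inputs are $1$-Lipschitz on $\R^d$, their average has a minimizer in the unit ball, and the network admits Byzantine broadcast. Fix any $\bA$ from which the average can be decoded despite $f$ errors. If the all-one vector is a {\em nonnegative} combination of every $n-f$ columns of $\bA$, then a deterministic algorithm reaches error $\epsilon$ in $O(\min\{\epsilon^{-2},d\log(1/\epsilon)\})$ iterations. A randomized algorithm does so without this condition. If the condition fails, then for large $d$ and $\epsilon$ below a threshold depending on $\bA$, every deterministic algorithm needs $\widetilde\Omega(d\min\{\epsilon^{-2},d\})$ iterations. An algorithm that ignores all subgradients matches this bound up to logarithmic factors in $d$ and $1/\epsilon$. The hidden constants depend on $\bA$.

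\begin{keywords}
Distributed optimization; Byzantine faults; nonsmooth convex functions; oracle complexity
\end{keywords}

\section{System Model and Problem Formulation}

We use the model with side information of \cite{SV}, with vector arguments. A synchronous network $G$ connects agents $1,\ldots,n$, of which at most $f<n/2$ are Byzantine. Let $B$ be the Euclidean unit ball of $\R^d$. The input functions $h_1,\ldots,h_k:\R^d\to\R$ are {\em admissible}: each is convex and $1$-Lipschitz, with a nonempty compact set of minimizers. We assume that
\[
h=\frac1k\sum_{j=1}^k h_j
\]
has a minimizer in $B$. The {\em error} of a point $y$ is $h(y)-\min h$. The local cost of agent $i$ is $g_i=\sum_j\bA_{ji}h_j$. The matrix $\bA\in\R^{k\times n}$ is nonnegative, each of its columns $\bA_i$ sums to one, and it is known to all agents.

Agent $i$ accesses $g_i$ only through an {\em oracle}. Given $y\in\R^d$, the oracle returns $g_i(y)$ and some element of the subdifferential $\partial g_i(y)$. Nothing is assumed about which element it returns. In one {\em iteration}, each agent calls its oracle at most once, and the agents then exchange any number of messages. Memory and local computation are unrestricted, and arithmetic is exact. An algorithm has error $\epsilon$ if the output of every non-faulty agent has error at most $\epsilon$, for all inputs, oracles and faulty behaviors.

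\begin{definition}
The matrix $\bA$ is {\em decodable} if the all-one vector $\ones\in\R^k$ lies in the span of every $n-2f$ columns of $\bA$.
\end{definition}

If $\bA$ corrects $f$ errors, as the decoding-based algorithm of \cite{SV} requires, then every $n-2f$ columns span $\R^k$. So such a matrix is decodable.

Decoding writes $h$ as a linear combination of local costs, possibly with negative coefficients. A nonnegative combination of subgradients is a subgradient of the combination, but this can fail for a signed one. The next parameter measures how well nonnegative coefficients can do.

\begin{definition}
The {\em conic defect} of $\bA$ is
\[
\gamma(\bA)=\max_{|F|=f}\ \min\Big\{\tfrac1k\|\ones-\bA c\|_1:\ c\ge0,\ c_i=0\text{ for all }i\in F\Big\}\in[0,1],
\]
where $F$ ranges over sets of agents.
\end{definition}

Thus $\gamma(\bA)=0$ if and only if $\ones$ is a nonnegative combination of every $n-f$ columns.

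\paragraph{{\bf Contributions:}}
Let $M=\min\{\epsilon^{-2},d\ln(1/\epsilon)\}$, where $0<\epsilon\le1/2$. For a fixed decodable $\bA$, and a network that admits Byzantine broadcast, we obtain the following iteration counts.
\begin{center}
\begin{tabular}{l|c|c}
 & ~deterministic~ & ~randomized~\\ \hline
$\gamma(\bA)=0$ & $O(M)$ & $O(M)$\\
$\gamma(\bA)>0$, $\epsilon<\gamma(\bA)/3$, $d$ large~ & ~$\widetilde\Theta(d\min\{\epsilon^{-2},d\})$~ & $O(M)$
\end{tabular}
\end{center}
The tilde hides powers of $\ln(d/\epsilon)$. The main result is the lower bound in the second row (Theorem~\ref{lower}). It holds on every network, even though all agents receive identical oracle answers and the faulty agents follow the algorithm. Both rows occur among error-correcting matrices with the minimum number $n=k+2f$ of agents.

The lower bound concerns deterministic algorithms with black-box oracles. It does not apply to agents that can compute subgradients by a common additive rule, such as the lexicographic derivative \cite{Nesterov}.

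\paragraph{{\bf Organization:}}
Section~\ref{related} discusses earlier work. Section~\ref{sec:upper} gives the $O(M)$ algorithms. Section~\ref{sec:lower} proves the lower bound and its tightness, and Section~\ref{summary} concludes. The proofs of the lemmas are in the appendices.

\section{Related Work}\label{related}

Su and Vaidya \cite{SV} gave two algorithms for scalar inputs. The consensus-based one allows nonsmooth inputs but needs them to share a minimizer. The decoding-based one, built on \cite{CT}, allows unrelated minimizers but needs differentiability. The first line was continued under redundancy assumptions on the minimizers \cite{GV,Zhu}. The second is close to gradient coding \cite{Tandon,Draco}, where all workers holding an input use the same gradient of it. Approximate gradient codes \cite{Raviv} are judged by the distance from $\ones$ to the span of the surviving columns. The conic defect replaces this span by a cone.

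With a subgradient oracle for $h$ itself, $O(M)$ calls suffice \cite{NY}. With exact values only, Protasov's method \cite{Protasov} uses a nearly quadratic number of calls in $d$. Kerger \cite{Kerger} recently proved a near-quadratic lower bound for deterministic value-only algorithms, and randomized ones are treated in \cite{Zhang}. These lower bounds do not apply once subgradients are returned, and we claim nothing new about the value-only model.

The closest earlier work to our proof is \cite{Kerger}. From it we take the use of a maximum of functions $ax_i+\ip{w_i}{z}$, and an adversary that cuts one convex uncertainty set by a hyperplane while trimming the others. A true subgradient of that function reveals a whole vector $w_i$. Our adversary must therefore report vectors that reveal nothing further and yet remain subgradients of the final local costs. For this we keep every cut as a new piece, report its centroid, and place a kink through each centroid at the end.

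For nonsmooth {\em nonconvex} functions, deterministic first-order methods are known to lose dimension-free rates that randomized methods have \cite{Jordan}. Here the loss occurs although the objective, the inputs and the local costs are all convex.

\section{Optimization with nonnegative decoding or randomization}\label{sec:upper}

Throughout this section, $\bA$ is decodable and $G$ admits Byzantine broadcast. We use two standard facts, proved in Appendix~\ref{app:upper} for completeness.

\begin{lemma}\label{decode}
Let $b\in\R^k$ be a row vector. From any vector that differs from $b\bA$ in at most $f$ entries, one can compute $\sum_jb_j$.
\end{lemma}

In particular, if the agents query a common point $y$ and broadcast the values, then every non-faulty agent learns $h(y)$ exactly.

\begin{lemma}\label{driver}
There is a deterministic procedure that proposes $O(M)$ points $y_t\in B$, receives a vector $s_t$ after each, and has the following property. Suppose $\varphi$ is convex and $2$-Lipschitz, and for all $t$ we have $\|s_t\|\le2$ and
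\begin{equation}\label{cut}
\varphi(y)\ge\varphi(y_t)+\ip{s_t}{y-y_t}-\eta\qquad\text{for all }y\in B .
\end{equation}
Then $\min_t\varphi(y_t)\le\min_B\varphi+\eta+\epsilon/2$.
\end{lemma}

For each set $F$ of $f$ agents, let $c^F$ attain the minimum in the definition of $\gamma(\bA)$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1}
\smallskip\hrule\smallskip
\noindent For each $F$ in turn, run the procedure of Lemma~\ref{driver}. Handle a proposed point $y_t$ as follows.
\begin{enumerate}
\item {\em Transmit step:} Query $y_t$ and broadcast the answer.
\item {\em Decoding step:} Compute $h(y_t)$ by Lemma~\ref{decode}.
\item {\em Update step:} Return $s_t=\frac1k\sum_ic^F_is^i$ to the procedure, where $s^i$ is the vector broadcast by agent $i$.
\end{enumerate}
Output a proposed point with the smallest value of $h$ over all runs.
\smallskip\hrule\medskip

\begin{theorem}\label{upper}
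Let $\bA$ be decodable and let $G$ admit Byzantine broadcast.
\begin{enumerate}
\item[(a)] Algorithm 1 has error $2\gamma(\bA)+\epsilon$ and uses $O\big(\binom nfM\big)$ iterations.
\item[(b)] A randomized algorithm has error $\epsilon$ with probability one and uses $O((f+1)M)$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider a run in which $F$ contains all faulty agents, and put $\varphi=\frac1k\sum_ic_i^Fg_i$. We have $\frac1k\sum_ic_i^F=\frac1k\|\bA c^F\|_1\le2$. Hence $\varphi$ is convex and $2$-Lipschitz, and $s_t\in\partial\varphi(y_t)$. The difference $h-\varphi=\frac1k\sum_j(\ones-\bA c^F)_jh_j$ is $\gamma(\bA)$-Lipschitz, and $B$ has diameter $2$. Lemma~\ref{driver} with $\eta=0$ gives the claim.

(b) Agents $1,\ldots,f+1$ each lead one run of the procedure. Given $y_t$, the leader broadcasts a uniformly random point $y'$ within distance $\epsilon/4$ of $y_t$. The agents query $y'$ and apply Lemma~\ref{decode} to each coordinate of the reported vectors to obtain $s_t$, using $0$ if decoding fails. One more iteration gives $h(y_t)$.

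If the leader is non-faulty, then all $h_j$ are almost surely differentiable at $y'$. So $s_t=\nabla h(y')$, and (\ref{cut}) holds for $h$ with $\eta=\epsilon/2$. The agents output the best point of all runs. \qed
\end{proof}

\section{Deterministic optimization without nonnegative decoding}\label{sec:lower}

\subsection{Classification of assignment matrices}

The ability of $\bA$ to correct errors does not decide whether its conic defect vanishes.

\begin{proposition}\label{examples}
Let $k\ge3$, $f\ge1$ and $n=k+2f$. Among assignment matrices in which every $k$ columns are independent, some have $\gamma(\bA)=0$ and some have $\gamma(\bA)>0$. The latter include every Reed--Solomon matrix with columns proportional to $(1,\theta_i,\ldots,\theta_i^{k-1})$, for distinct $\theta_i>0$.
\end{proposition}

Proposition~\ref{examples} is proved in Appendix~\ref{app:examples}. Until Section~\ref{sec:tight}, we assume that $\gamma=\gamma(\bA)>0$. By linear programming duality, there are a set $F$ of $f$ agents and a row vector $\lambda\in[-1,1]^k$ such that
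\begin{equation}\label{dual}
\lambda\bA_i\le0\quad\text{for all }i\notin F,\qquad\frac1k\sum_j\lambda_j=\gamma .
\end{equation}

\subsection{Lower Bounds}

In the executions below, the agents in $F$ are faulty. All $n$ agents run the algorithm, and all receive the same answer to the same query. We must make these answers legitimate for the agents outside $F$.

We order the oracle calls of each iteration by agent, and append the output of one non-faulty agent as a last query. An algorithm with $T$ iterations then gives at most $nT+1$ queries. A repeated query gets its earlier answer.

Let $\omega(y)=\frac23\max\{\|y\|-1,0\}$, and fix a subgradient $\omega'(y)$ at each $y$. Adding $\omega$ to a convex $\frac13$-Lipschitz function gives an admissible function whose minimizers lie in $B$. A single hidden kink already rules out dimension-free rates.

\begin{proposition}\label{onekink}
Every deterministic algorithm with error less than $\gamma/3$ needs at least $(d-1)/n$ iterations.
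\end{proposition}

\begin{proof}
Answer each query $y$ by $(\omega(y),\omega'(y))$. If $nT+1<d$, then some unit vector $v$ is orthogonal to all queries. Put
\[
h_j(y)=\tfrac13\max\{\lambda_j\ip vy,\ \ip vy\}+\omega(y).
\]
At each query, $g_i(y)=\omega(y)$, and $\partial g_i(y)$ contains $\omega'(y)+\xi v/3$ for all $\xi\in[\lambda\bA_i,1]$. For $i\notin F$ this interval contains $0$, so the answers are legitimate. The output has value at least $0$, whereas $h(-v)=-\gamma/3$. \qed
\end{proof}

With $d=1$ and $v=1$, the same inputs can keep the decoding-based algorithm of \cite{SV} at the non-optimal point $0$ forever. Our main result multiplies the bound of Proposition~\ref{onekink} by nearly the whole length of a fault-free subgradient method.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $\gamma=\gamma(\bA)>0$, let $d\ge d_0(\gamma)$, and let $\epsilon\le c_0\gamma/(\ln d)^{3/2}$. On any network, every deterministic algorithm with error $\epsilon$ needs at least
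\[
c_0\,\frac{\gamma^2\,d\,\min\{\epsilon^{-2},d\}}{n\ln d}
\]
iterations.
\end{theorem}

\subsubsection{Parameters.}
Write $y=(x,z)\in\R^m\times\R^p$, where $m=\lfloor d/2\rfloor$ and $p=d-m$. Set
\[
\delta=\frac1{10d^2},\qquad \ell=\ln\frac1\delta,\qquad \bar\epsilon=\max\{\epsilon,d^{-1/2}\},\qquad \tau=\frac{6\bar\epsilon}\gamma,
\]
\[
\kappa=\frac{\sqrt p}{8(1+\ell)},\qquad \sigma=\frac\tau\kappa,\qquad r_0=\frac p{1000\,\ell},\qquad Q=\Big\lfloor\frac{r_0}{12\tau^2}\Big\rfloor .
\]
For $c_0$ small and $d_0(\gamma)$ large, we have $\bar\epsilon\le\gamma/(576(1+\ell)\sqrt\ell)$ and
\begin{equation}\label{param}
\sigma\sqrt{p\ell}\le\tfrac1{12},\qquad \gamma\kappa\ge6\ell,\qquad 1\le Q\le d^2/2 .
\end{equation}
Also $Q\ge c_0\gamma^2d\min\{\epsilon^{-2},d\}/\ln d$. So it suffices to defeat every algorithm with $nT+1\le Q$.

\subsubsection{The Adversary.}
For a {\em label} $a\in\{1,\ldots,m\}$ and a vector $w\in\R^p$, define the linear function
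\[
L_{a,w}(y)=x_a/6+\sigma\ip wz .
\]
For a $q$-dimensional affine subspace $E\subseteq\R^p$, let $\nu_E$ be the measure on $E$ with density $(2\pi)^{-q/2}e^{-\|w\|^2/2}$. Its total mass is $e^{-\dist(0,E)^2/2}\le1$.

The adversary keeps a growing list of {\em pieces}. A piece $\alpha$ is created with
\begin{itemize}
\item a label $a_\alpha$;
\item an affine subspace $E_\alpha$, whose codimension $r_\alpha$ is called its {\em depth};
\item a closed convex set $W_\alpha\subseteq E_\alpha$ of positive $\nu_{E_\alpha}$-measure.
\end{itemize}
Let $\mu_\alpha$ be $\nu_{E_\alpha}$ conditioned on $W_\alpha$, and let $c_\alpha$ be the mean of $\mu_\alpha$. These data never change. The piece also has a {\em current set} $W'_\alpha$, which starts as $W_\alpha$ and shrinks. Initially there is one piece for each label, with $E_\alpha=W_\alpha=\R^p$ and $c_\alpha=0$.

\medskip\hrule\smallskip
\noindent{\bf Answer to the $t$-th new query $y_t=(x_t,z_t)$}
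\smallskip\hrule
\begin{enumerate}
\item {\em Value step:} For each piece $\alpha$, let $U_\alpha$ be the number that $L_{a_\alpha,w}(y_t)$ exceeds with probability $\delta$, when $w$ is drawn from $\mu_\alpha$ conditioned on $W'_\alpha$. If $L_{a_\alpha,w}(y_t)$ is constant for $w\in E_\alpha$, let $U_\alpha$ be that constant. Let $V_t=\max_\alpha U_\alpha$, attained by $\alpha^*$.
\item {\em Section step:} If $L_{a_{\alpha^*},w}(y_t)$ is constant on $E_{\alpha^*}$, put $\beta=\alpha^*$. Otherwise, add a new piece $\beta$ with label $a_\beta=a_{\alpha^*}$ and
\[
E_\beta=\{w\in E_{\alpha^*}:L_{a_\beta,w}(y_t)=V_t\},\qquad W_\beta=W'_{\alpha^*}\cap E_\beta .
\]
The piece $\alpha^*$ stays in the list.
\item {\em Trimming step:} Intersect each $W'_\alpha$ with $\{w:L_{a_\alpha,w}(y_t)\le V_t\}$.
\item {\em Answer step:} Return the value $V_t+\omega(y_t)$ and the vector $\nabla L_{a_\beta,c_\beta}+\omega'(y_t)$.
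\end{enumerate}
\hrule\medskip

There are at most $m+Q\le d^2$ pieces in all. The following lemmas are proved in Appendix~\ref{app:lower}. The first also shows that the section step is well defined.

\begin{lemma}\label{mass}
Every piece satisfies $\nu_{E_\alpha}(W_\alpha)\ge\delta^{r_\alpha}$ and $\|c_\alpha\|^2\le2r_\alpha\ell$.
\end{lemma}

Let $\varsigma_{\alpha,t}$ be the standard deviation of $L_{a_\alpha,w}(y_t)$ under $w\sim\mu_\alpha$. Each centroid stays below all reported values, with a margin proportional to this quantity.

\begin{lemma}\label{margin}
For every piece $\alpha$ and every query $t$, whether made before or after the creation of $\alpha$,
\[
L_{a_\alpha,c_\alpha}(y_t)\le V_t-\varsigma_{\alpha,t}/4 .
\]
\end{lemma}

After the last query, call a label {\em spent} if one of its pieces has depth greater than $r_0$. Each query creates at most one piece, so at most $Q/r_0\le1/(12\tau^2)$ labels are spent. The pieces of all other labels can be tilted in a common direction within their margins.

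\begin{lemma}\label{hidden}
There are a unit vector $v\in\R^p$ and vectors $u_\alpha$ parallel to $E_\alpha$ such that, for every piece $\alpha$:
\begin{enumerate}
\item[(i)] $|\sigma\ip{u_\alpha}{z_t}|\le\varsigma_{\alpha,t}/4$ for all $t$;
\item[(ii)] $u_\alpha=0$ if $a_\alpha$ is spent, and otherwise $\ip{u_\alpha}v=\kappa$ and $\|u_\alpha\|\le3\kappa$;
\item[(iii)] $|\ip{c_\alpha}v|\le3\ell$.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{lower}.}
Run the algorithm against the adversary, and then define
\begin{equation}\label{inputs}
h_j(y)=\max_\alpha\ \max_{\xi\in[\lambda_j,1]}L_{a_\alpha,\,c_\alpha+\xi u_\alpha}(y)+\omega(y).
\end{equation}

{\em The inputs are admissible.} For $|\xi|\le1$, Lemmas~\ref{mass} and \ref{hidden} give $\|c_\alpha+\xi u_\alpha\|\le\sqrt{2p\ell}+3\kappa\le2\sqrt{p\ell}$. By (\ref{param}), each linear function in (\ref{inputs}) is $\frac13$-Lipschitz. So each $h_j$ is admissible, and $h$ has a minimizer in $B$.

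{\em The answers are legitimate.} Fix a query $t$, and let $\beta$ be the piece used to answer it. By Lemma~\ref{margin} and Lemma~\ref{hidden}(i), every linear function in (\ref{inputs}) is at most $V_t$ at $y_t$. Equality holds for $\beta$ and every $\xi$, because $c_\beta+\xi u_\beta\in E_\beta$. Hence $h_j(y_t)=V_t+\omega(y_t)$, and
\[
\nabla L_{a_\beta,\,c_\beta+\xi u_\beta}+\omega'(y_t)\in\partial h_j(y_t)\qquad\text{for all }\xi\in[\lambda_j,1].
\]
Now combine these with the weights $\bA_{ji}$. We get $g_i(y_t)=V_t+\omega(y_t)$, and the displayed vector lies in $\partial g_i(y_t)$ for all $\xi\in[\lambda\bA_i,1]$. For $i\notin F$, (\ref{dual}) allows $\xi=0$, which is the answer given. Since the algorithm is deterministic, the simulated run is an execution on the inputs (\ref{inputs}) with faulty set $F$.

{\em The output has a high value.} The output is a query $y_t$. Lemma~\ref{margin}, applied to the initial pieces, gives $V_t\ge\max_a(x_t)_a/6\ge-\|y_t\|/(6\sqrt m)$. Therefore
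\[
h(y_t)\ge-\frac{\|y_t\|}{6\sqrt m}+\omega(y_t)\ge-\frac1{6\sqrt m}\ge-\frac{\bar\epsilon}3 .
\]

{\em The optimum is low.} Let $z^*=-v/2$. Let $x^*_a=-3\tau$ for spent labels, and $x^*_a=0$ otherwise. Then $\|y^*\|^2\le\frac34+\frac14=1$ for $y^*=(x^*,z^*)$.

By Lemma~\ref{hidden}, the linear function indexed by $(\alpha,\xi)$ is at most $\frac32\sigma\ell-\xi\tau/2$ at $y^*$ if $a_\alpha$ is not spent. It is at most $\frac32\sigma\ell-\tau/2$ if $a_\alpha$ is spent. Since $\lambda_j\le\xi\le1$, both cases give $h_j(y^*)\le\frac32\sigma\ell-\lambda_j\tau/2$. Averaging over $j$ and using (\ref{dual}) and (\ref{param}),
\[
h(y^*)\le\frac{3\tau\ell}{2\kappa}-\frac{\gamma\tau}2\le-\frac{\gamma\tau}4=-\frac{3\bar\epsilon}2 .
\]
The error is thus at least $7\bar\epsilon/6>\epsilon$. \qed

\begin{remark}
Faults enter the proof only by removing columns. For example, take $f=0$, $g_1=h_1$ and $g_2=(2h_1+h_2)/3$. Then $\lambda=(-\frac12,1)$ shows that $\gamma\ge\frac14$. So deterministically minimizing the convex function $h=(3g_2-g_1)/2$ to error $d^{-1/2}$ takes $\Omega(d^2/\ln d)$ calls to first-order oracles for $g_1$ and $g_2$.
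\end{remark}

\subsection{Tightness}\label{sec:tight}

A matching algorithm needs only the decoded values of $h$. It uses the following finite version of lexicographic differentiation \cite{Nesterov}, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{values}
Let $h$ be convex and $1$-Lipschitz, let $y\in\R^d$, and let $0<\eta\le1/2$. From $O(d\ln(d/\eta))$ values of $h$, one can deterministically find $y'$ and $s$ such that $\|y'-y\|\le\eta$ and every element of $\partial h(y')$ is within $\eta$ of $s$.
\end{lemma}

\begin{theorem}\label{tight}
Let $\bA$ be decodable and let $G$ admit Byzantine broadcast. A deterministic algorithm has error $\epsilon$ and uses $O(dM\ln(d/\epsilon))$ iterations. If moreover $\bA$ is fixed with $\gamma(\bA)>0$, $d$ is large, and $\epsilon<\gamma(\bA)/3$, then the optimal number of iterations of a deterministic algorithm is $\widetilde\Theta(d\min\{\epsilon^{-2},d\})$.
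\end{theorem}

\begin{proof}
Each iteration yields one value of $h$, by Lemma~\ref{decode}. Run the procedure of Lemma~\ref{driver}, and obtain $s_t$ from Lemma~\ref{values} at $y_t$ with accuracy $\epsilon/8$. Moving from $y'$ to $y_t$ costs at most $\epsilon/4$ in (\ref{cut}). Replacing a subgradient by $s_t$ costs at most $\epsilon/4$ more. So the best proposed point has error at most $\epsilon$.

For $\epsilon\le c_0\gamma/(\ln d)^{3/2}$, the lower bound is Theorem~\ref{lower}. For larger $\epsilon$ we have $\epsilon^{-2}=O(\ln^3d)$, and Proposition~\ref{onekink} suffices. \qed
\end{proof}

\section{Summary and Conclusion}\label{summary}

With black-box subgradient oracles, the differentiability assumption of the decoding-based algorithm can be removed without losing the usual dependence on $d$ and $\epsilon$ in two ways. One is to randomize. The other is to choose an assignment matrix whose every $n-f$ columns have $\ones$ in their cone.

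For every other decodable matrix, deterministic algorithms reach any error above $2\gamma(\bA)$ at a dimension-free rate. Below $\gamma(\bA)/3$, in high dimension, they lose a factor $d$ up to logarithms, and subgradients help no more than values do.

Our bounds treat $\bA$ as fixed. We have not determined the optimal dependence on $\gamma(\bA)$, nor whether the factor $\binom nf$ in Theorem~\ref{upper}(a) is needed.

\newpage
\appendix
\centerline{\Large\bf Appendices}

\section{Analysis of the Algorithms}\label{app:upper}

\subsection*{Proof of Lemma~\ref{decode}}
Find any $b'$ such that $b'\bA$ differs from the given vector in at most $f$ entries. Then $b-b'$ is orthogonal to at least $n-2f$ columns of $\bA$. Hence it is orthogonal to $\ones$, and $\sum_jb'_j=\sum_jb_j$. \qed

\subsection*{Proof of Lemma~\ref{driver}}
Let $y^*$ minimize $\varphi$ on $B$. We use whichever of two classical methods \cite{NY} needs fewer steps.

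The first starts at $y_1=0$, and lets $y_{t+1}$ be the projection of $y_t-s_t/(2\sqrt N)$ onto $B$, for $N$ steps. Telescoping $\|y_t-y^*\|^2$ gives $\frac1N\sum_t\ip{s_t}{y_t-y^*}\le2/\sqrt N$. By (\ref{cut}), $N=\lceil16/\epsilon^2\rceil$ suffices.

The second starts with $K_1=B$. It proposes the centroid $y_t$ of $K_t$, and sets $K_{t+1}=\{y\in K_t:\ip{s_t}{y-y_t}\le0\}$. If some $s_t=0$, then (\ref{cut}) gives the claim. Otherwise each step multiplies the volume by at most $1-1/e$ \cite{Grunbaum}. After $O(d\ln(1/\epsilon))$ steps, some point $y$ of the ball $(1-\epsilon/8)y^*+(\epsilon/8)B$ has been removed, say at step $t$. Then $\varphi(y_t)\le\varphi(y)+\eta\le\varphi(y^*)+\epsilon/2+\eta$. \qed

\subsection*{Proof of Lemma~\ref{values}}
Let $\theta=\eta/(3\sqrt d)$ and $N=\lceil\log_2(1/\theta)\rceil$. Start with $y^0=y$ and $\rho_1=\eta/2$, and treat the coordinates $i=1,\ldots,d$ in order.

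For coordinate $i$, put $\psi(t)=h(y^{i-1}+te_i)$. We maintain intervals $J$ and $I$ such that every chord slope of $\psi$ within $J$ lies in $I$. Initially $J=[-\rho_i,\rho_i]$ and $I=[-1,1]$. Split $J$ into five equal parts, and use six values to compute their chord slopes $b_1\le\cdots\le b_5$. By convexity, chord slopes within the second part lie in $[b_1,b_3]$, and those within the fourth lie in $[b_3,b_5]$. Keep the part whose slope interval is shorter. This at least halves $I$.

After $N$ such steps, $I$ has length at most $2\theta$. Let $s_i$ be its midpoint, and write the final $J$ as $[t_i-\rho'_i,t_i+\rho'_i]$. Put $y^i=y^{i-1}+t_ie_i$ and $\rho_{i+1}=\theta\rho'_i/2$.

Let $y'=y^d$. Since $\rho_{i+1}\le\rho_i/2$, we have $\|y'-y\|\le\eta$ and $\|y'-y^i\|\le\theta\rho_i'$. For any $s'\in\partial h(y')$,
\[
s'_i\rho'_i\le h(y'+\rho'_ie_i)-h(y')\le h(y^i+\rho'_ie_i)-h(y^i)+2\theta\rho'_i\le(s_i+3\theta)\rho'_i .
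\]
The direction $-e_i$ gives $s'_i\ge s_i-3\theta$ in the same way. Hence $\|s'-s\|\le3\theta\sqrt d=\eta$. We used $6Nd$ values. \qed

\section{Examples of Assignment Matrices}\label{app:examples}

\subsection*{Proof of Proposition~\ref{examples}}
In the Reed--Solomon matrix, every $k$ columns are independent. Let $F$ be a set of $f$ agents that includes the agent with $\theta_i=1$, if there is one. Put $\eta=\min_{i\notin F}(\theta_i-1)^2>0$, and let $\lambda$ be the coefficient vector of the polynomial $\eta-(\theta-1)^2$. Then $\lambda\bA_i\le0$ for $i\notin F$, while $\lambda\ones=\eta>0$. So $\ones$ is outside the cone of those columns, and $\gamma(\bA)>0$.

For the other case, we use Gale's lemma \cite{Gale}. It provides $k+2f$ vectors $b_i\in\R^{k-1}$ such that every open half-space bounded by a hyperplane through the origin contains at least $f+1$ of them. By compactness of the sphere, small perturbations preserve this property. So we may assume that every $k$ of the vectors are affinely independent.

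After deleting any $f$ of the vectors, the origin is still in the convex hull of the rest, since otherwise a hyperplane would separate it from them. Identify $\R^{k-1}$ with the orthogonal complement of $\ones$, and put $\bA_i=\ones/k+\eta b_i$ for a small $\eta>0$. These columns are nonnegative and sum to one. Every $k$ of them are independent, and $\gamma(\bA)=0$. \qed

\section{Analysis of the Adversary}\label{app:lower}

We use the following published facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave (see \cite[Section 5]{LV}).
\item[(F2)] Let $X$ have a log-concave density on $\R$ and standard deviation $\varsigma$. Then $\Pr[X\ge\E X]\ge1/e$, the density is at most $1/\varsigma$, and $\Pr[|X-\E X|>b\varsigma]\le e^{1-b}$ for $b>1$ \cite[Section 5]{LV}.
\item[(F3)] If $\zeta$ is a standard Gaussian vector and $\Phi$ is $1$-Lipschitz, then $\Pr[\Phi(\zeta)-\E\Phi(\zeta)\ge b]\le e^{-b^2/2}$ for $b\ge0$ \cite[Chapter 5]{BLM}.
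\end{enumerate}
For an affine subspace $E$, let $o_E$ be its point nearest the origin, and let $\bar\nu_E$ be the standard Gaussian distribution on $E$ centered at $o_E$. Then $\nu_E=e^{-\|o_E\|^2/2}\bar\nu_E$.

Since $V_t\ge U_\alpha$, each trimming step removes at most a $\delta$ fraction of the current set of $\alpha$. So at all times
\begin{equation}\label{survive}
\mu_\alpha(W'_\alpha)\ge1-Q\delta\ge0.9 .
\end{equation}

\subsection*{Proof of Lemma~\ref{mass}}
The initial pieces have measure $1$. Suppose $\beta$ is created from $\alpha$ at query $t$, and let $W'$ be the current set of $\alpha$ at that moment. Let $e$ be the unit vector along the projection of $z_t$ onto the directions of $E_\alpha$. Let $\phi$ be the density of $X=\ip we$, where $w$ is drawn from $\mu_\alpha$ conditioned on $W'$.

Then $E_\beta=\{w\in E_\alpha:\ip we=\theta\}$, where $\Pr[X>\theta]=\delta$. In particular, $\theta$ is interior to the support of $\phi$, and
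\[
\phi(\theta)=\frac{\nu_{E_\beta}(W_\beta)}{\sqrt{2\pi}\,\nu_{E_\alpha}(W')} .
\]
By (F1), $\phi(b)e^{b^2/2}$ is log-concave in $b$. Hence there is a real $b_0$ such that $\phi(\theta+b)\le\phi(\theta)e^{b_0b-b^2/2}$ for all $b$. Integrating over a half-line on which $b_0b\le0$ gives
\[
\delta=\min\{\delta,1-\delta\}\le\phi(\theta)\sqrt{\pi/2}.
\]
With (\ref{survive}), this yields $\nu_{E_\beta}(W_\beta)\ge2\delta\,\nu_{E_\alpha}(W')\ge\delta\,\nu_{E_\alpha}(W_\alpha)$. The first claim follows by induction on the depth.

For the second claim, write $E=E_\alpha$ and $u=c_\alpha-o_E$, so that $u$ is orthogonal to $o_E$. By Jensen's inequality,
\[
e^{\|u\|^2}\le\E_{w\sim\mu_\alpha}e^{\ip u{w-o_E}}\le\frac{e^{\|u\|^2/2}}{\bar\nu_E(W_\alpha)} .
\]
Thus $\|c_\alpha\|^2=\|o_E\|^2+\|u\|^2\le2\ln(1/\nu_E(W_\alpha))\le2r_\alpha\ell$. \qed

\subsection*{Proof of Lemma~\ref{margin}}
Every point $w$ of the final set $W'_\alpha$ satisfies $L_{a_\alpha,w}(y_t)\le V_t$ for all $t$. For queries before the creation of $\alpha$, this is inherited from the current set of its parent. For the remaining queries, it is imposed by the trimming step.

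Let $X=L_{a_\alpha,w}(y_t)$ with $w\sim\mu_\alpha$. Its mean is $L_{a_\alpha,c_\alpha}(y_t)$, and $\Pr[X\le V_t]\ge0.9$ by (\ref{survive}). If $X$ is constant, we are done. Otherwise $X$ has a log-concave density by (F1). By (F2), $\Pr[X<\E X]\le1-1/e<0.64$. So $V_t>\E X$, and
\[
0.26\le\Pr[\E X\le X\le V_t]\le(V_t-\E X)/\varsigma_{\alpha,t}. \qquad\qed
\]

\subsection*{Proof of Lemma~\ref{hidden}}
For a piece $\alpha$ whose label is not spent, write $E=E_\alpha$ and define the closed convex set
\[
D_\alpha=\{w\in E:\ |\sigma\ip{w-c_\alpha}{z_t}|\le(1+\ell)\varsigma_{\alpha,t}\text{ for all }t\}.
\]
By (F2) and a union bound, $\mu_\alpha(D_\alpha)\ge1-Qe^{-\ell}\ge0.9$. By Lemma~\ref{mass}, $\nu_E(D_\alpha)\ge e^{-\Lambda}$, where $\Lambda=r_0\ell+1=p/1000+1$. Consequently $\|o_E\|\le\sqrt{2\Lambda}$ and $\bar\nu_E(D_\alpha)\ge e^{-\Lambda}$.

Let $\zeta$ be a standard Gaussian vector in $\R^p$, and let $\zeta_E$ be its projection onto $E$, which has law $\bar\nu_E$. Apply (F3) on $E$ to $-\dist(\cdot,D_\alpha)$. Since this distance vanishes with probability at least $e^{-\Lambda}$, we get $\E\dist(\zeta_E,D_\alpha)\le\sqrt{2\Lambda}$. Also $\E\|\zeta-\zeta_E\|\le\sqrt{r_0}+\|o_E\|$. By (F3) again, with probability at least $1-\delta$,
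\begin{equation}\label{near}
\dist(\zeta,D_\alpha)\le\sqrt{r_0}+2\sqrt{2\Lambda}+\sqrt{2\ell}\le\sqrt p/4 ,
\end{equation}
where the last inequality holds for large $d$.

For every piece, spent or not, Lemma~\ref{mass} gives $\|c_\alpha\|\le\sqrt{2p\ell}$. So with probability at least $1-2\delta$,
\begin{equation}\label{ortho}
|\ip{c_\alpha}\zeta|\le\|c_\alpha\|\sqrt{2\ell}\le2\ell\sqrt p .
\end{equation}
There are at most $d^2$ pieces, and $3d^2\delta=0.3$. Thus for large $d$, some $\zeta$ satisfies all instances of (\ref{near}) and (\ref{ortho}), together with $0.9\sqrt p\le\|\zeta\|\le1.1\sqrt p$. Fix such a $\zeta$ and put $v=\zeta/\|\zeta\|$. Then (iii) follows from (\ref{ortho}).

If $a_\alpha$ is spent, put $u_\alpha=0$. Otherwise, let $w_\alpha$ be the point of $D_\alpha$ nearest to $\zeta$. Lemma~\ref{mass} gives $\|c_\alpha\|\le\sqrt{2r_0\ell}<0.05\sqrt p$. Together with (\ref{near}), this yields
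\[
\ip{w_\alpha-c_\alpha}v\ge\sqrt p/2,\qquad\|w_\alpha-c_\alpha\|\le1.5\sqrt p .
\]
Define
\[
u_\alpha=\frac{\kappa}{\ip{w_\alpha-c_\alpha}v}\,(w_\alpha-c_\alpha).
\]
This vector is parallel to $E_\alpha$ and satisfies (ii). The scalar factor is at most $2\kappa/\sqrt p=1/(4(1+\ell))$, so (i) follows from $w_\alpha\in D_\alpha$. \qed

\end{document}
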